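# The Limits of Pushback

Claude

*Autonomous unpublished manuscript*

### Lower Bounds for Kleene Algebra Modulo Theories

**Abstract.** Kleene algebra modulo theories (KMT), due to Greenberg, Beckett, and Campbell, decides program equivalence by pushing tests to the front of a term. Its authors observe doubly exponential growth on an example, but give no general bound.

We show that the cost of pushback is not primitive recursive. In Temporal NetKAT, one of the framework's case studies, we give terms of size O(n) with one loop and one action. On these terms, *every* derivation by the pushback rules (with two omitted base cases supplied) yields a normal form whose star height is Ackermannian in n. The bound survives hash-consing, merging of summands, and simplification by the semiring laws. For negation-free terms we prove an Ackermannian upper bound too. By comparison, the best possible normal forms for Temporal NetKAT are doubly exponential in the worst case, and its equivalence problem is PSPACE-complete.

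We also refute the NetKAT case of the conjecture that KMT extends to merging semantics. With NetKAT's dup, equivalence over increasing naturals is undecidable exactly when there are at least two variables and at least one may be assigned.

## 1 Introduction

A Kleene algebra with tests (KAT) becomes useful in a new domain once it knows how that domain's actions affect its tests. KMT [6] automates this step. The client supplies weakest preconditions for its primitives, and the framework returns a completeness proof and a decision procedure for a tracing semantics. Both come from one normalization procedure, *pushback*.

How much better could the framework be? Its authors suggest two improvements. They expect automata to be faster than pushback, having seen growth of $O(2^{2^n})$ on one family of loops. They also conjecture that completeness and decidability carry over to a semantics that merges adjacent actions, as NetKAT's does.

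We examine both suggestions. The first gains far more than the example indicates, taking the cost from Ackermannian to polynomial space. The second fails for the framework's running example.

### 1.1 What is pushback?

A *restricted action* is a regular expression built from 1 and primitive actions. Pushback rewrites a term to a *normal form* Σ aᵢ·mᵢ, where each aᵢ is a test and each mᵢ is a restricted action. It moves a test through a primitive action using the client's weakest preconditions, and through a loop using the law

> if m·a ≡ a·t + u, then m\*·a ≡ (a + m\*·u)·t\*.

Here t may contain smaller tests, so t\* must be normalized in turn. That pushes the smaller tests through the actions of t, which are the *output* of pushing a through m. Our lower bound exploits this reuse of outputs as inputs.

### 1.2 An example: nested "since"

Temporal NetKAT [2], as presented in [6], has actions f ← v and tests f = v. It also has the past-time tests ○a ("a held in the previous state") and a S b ("a has held since b did"). Take distinct fields g, f₀, …, fₙ. Write π for g ← 1 and bⱼ for fⱼ = 1. Let

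$$\alpha_0=\bigcirc b_0,\qquad \alpha_i=\alpha_{i-1}\;\mathsf S\;\bigcirc b_i,\qquad p_n=\pi^*\cdot\alpha_n\cdot\pi\cdot\alpha_n\cdot\pi\cdot\alpha_n,$$

with the product associated to the left. The term pₙ has O(n) symbols. It runs a loop and then checks a temporal property at three successive moments.

The client's rules push both bⱼ and ○bⱼ back through π to bⱼ. They push a S b back to b′ + a′·(a S b), where a′ and b′ are the preconditions of a and b. Hence

$$\pi\cdot b_j\equiv b_j\cdot\pi,\qquad \pi\cdot\alpha_i\equiv\sum_{j=0}^{i} b_j\cdot\alpha_{j+1}\cdots\alpha_i\cdot\pi. \tag{1}$$

The sum is multiplied out because KMT requires each summand of a precondition to be a product of subterms.

A solver cannot simplify these products, since b₀, …, bₙ, α₁, …, αₙ are logically independent. On a trace with two states, αᵢ is the value of bᵢ in the first state, and bⱼ is read in the second.

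Pushback gives pₙ a normal form with at least the following star height.

| n | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| star height | 4 | 8 | 47 | $2^{2^{2^{96}}}$ |

**Contributions.**

- An Ackermannian lower bound on every derivation of a normal form for pₙ, and an Ackermannian upper bound for negation-free terms (§3).
- A comparison with what other procedures can achieve for Temporal NetKAT, assembled from known techniques (§4).
- The exact boundary of decidability for increasing naturals with dup (§5).

**Notes for KAT experts.** The bound in §3 concerns the pushback rules. It holds for every strategy, even with all side conditions erased and with whole conjunctions allowed through a loop at once. It does not cover procedures that also apply identities lowering star height, or that pass through automata. The bounds in §4 and §5 are independent of the procedure.

## 2 The pushback calculus

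We only need normal forms whose tests are products of primitive tests. We write such a product as a finite set A, with ∅ for 1. The client's weakest precondition WP(π, α) is a finite set of such products.

A normal form is a finite set of *summands* (A, m). We write x + y for union, 0 for the empty set, and 1 for {(∅, 1)}. The normal form A·x adds A to every test of x, and x·l appends l to every action of x.

There are three judgments: pushing (m·A ⇒ x), joining (x·y ⇒ z), and starring (x\* ⇒ y). In a join, a lone action m stands for {(∅, m)} and a lone test A for {(A, 1)}.

| Rule | Premises | Conclusion |
|---|---|---|
| One | | m·∅ ⇒ {(∅, m)} |
| Unit | | 1·A ⇒ {(A, 1)} |
| Prim | | π·{α} ⇒ {(A, π) : A ∈ WP(π, α)} |
| Test | m·A ⇒ x; x·B ⇒ y | m·(A ∪ B) ⇒ y |
| Seq | l·A ⇒ x; m·x ⇒ y | (m·l)·A ⇒ y |
| Par | m·A ⇒ x; l·A ⇒ y | (m + l)·A ⇒ x + y |
| Inv | l·A ⇒ A·t + u; l\*·u ⇒ x; t\* ⇒ y; x·y ⇒ z | l\*·A ⇒ A·y + z |
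| Join | at least one m·B ⇒ w for each (A, m) ∈ x and (B, l) ∈ y | x·y ⇒ Σ A·w·l |
| StarZero | | 0\* ⇒ 1 |
| StarOne | | {(∅, m₁), …, (∅, mᵣ)}\* ⇒ {(∅, (m₁ + ⋯ + mᵣ)\*)} |
| Expand | x·A ⇒ A·t + u; (t + u)\* ⇒ y; y·x ⇒ z | (A·x)\* ⇒ 1 + A·z |
| Denest | y\* ⇒ y′; x·y′ ⇒ x′; (A·x′)\* ⇒ z; y′·z ⇒ z′ | (A·x + y)\* ⇒ z′ |

Terms are normalized by structural recursion. A primitive test α gives {({α}, 1)} and an action π gives {(∅, π)}. Sums take unions, products take joins, and stars use the starring judgment.

These are the rules of [6] without their side conditions. The rules Slide and SeqStarSmaller of [6] are Expand and Inv with t = 0. The rules for pushing 0, sums, and negations never apply to our normal forms. We have added Unit and StarOne, which the printed rules omit; without StarOne, no rule ever creates a star.

An implementation also simplifies as it goes. Call an action *nullable* if its language contains the empty word, and define its *depth* by:

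- dep(1) = 0 and dep(π) = 1;
- dep(m + l) = dep(m·l) = max(dep(m), dep(l));
- dep(m\*) = dep(m) + 1 if dep(m) ≥ 1, and dep(m\*) = 0 otherwise.

Actions of depth 0 are nullable. An action of depth h has star height at least h − 1. It therefore has at least h − 1 distinct subterms, so depth bounds the size even after hash-consing.

For the lower bound we allow one more rule.

**Tidy.** Any output x may be replaced by any x′ with the following property. For each (A, m) ∈ x, the normal form x′ has a summand with test A and depth at least dep(m). If m is nullable, x′ also has a nullable summand with test A.

Tidy covers merging summands with equal tests, the idempotent semiring laws, and the identity 1 + m·m\* = m\*.

The implementation in [6] also rewrites (m\*)\* to m\*, but this situation never arises on pₙ. Pushing through a non-nullable action gives only non-nullable actions, and the simplifications just listed preserve nullability. By induction, every normal form that gets starred has only non-nullable actions, so no star has a nullable body.

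## 3 The cost of pushback

We use the following version of Ackermann's hierarchy:

$$\mathrm{Ack}_1(s)=2s,\qquad \mathrm{Ack}_{k+1}(0)=1,\qquad \mathrm{Ack}_{k+1}(s+1)=\mathrm{Ack}_k(\mathrm{Ack}_{k+1}(s)).$$

Thus Ack₂ is exponentiation and Ack₃ is a tower. The diagonal eventually exceeds every primitive recursive function.

In §3.1 and §3.2, the only primitive action is π, the primitive tests are b₀, …, bₙ, α₁, …, αₙ, and WP is given by (1).

### 3.1 Following a summand

A derivation chooses the rules, but we may choose which summand of (1) to follow. For 0 ≤ j ≤ n, define

$$\rho_j(b_r)=\{b_r\},\qquad \rho_j(\alpha_i)=\begin{cases}\{b_j,\alpha_{j+1},\dots,\alpha_i\}&\text{if } j\le i,\\ \{b_i\}&\text{if } j>i,\end{cases}$$

and extend ρⱼ to sets by union. The following facts are immediate.

- Each ρⱼ selects a member of WP for each primitive test, and ρⱼ(ρⱼ(A)) = ρⱼ(A).
- The set ρⱼ(A) contains none of α₁, …, αⱼ.
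- If αᵢ ∈ A and i > j, then ρⱼ(A) contains αⱼ₊₁, …, αᵢ.
- A ⊆ ρ₀(A).

**Lemma 3.1 (Empty word).** If m·A ⇒ x and m is nullable, then x has a nullable summand with test A. If x\* ⇒ y, then y has a nullable summand with test ∅.

We call the latter the *unit summand* of y.

**Lemma 3.2 (Tracking).** Let ρ be one of the ρⱼ.

1. If m·A ⇒ x and dep(m) ≥ 1, then x has a summand with test ρ(A) and depth at least dep(m).
2. Suppose x·y ⇒ z, with (A, m) ∈ x and (B, l) ∈ y. If dep(m) ≥ 1, then z has a summand with test A ∪ ρ(B) and depth at least max(dep(m), dep(l)). If m is nullable, then z has a summand with test A ∪ B and depth at least dep(l).
3. If x\* ⇒ y, (B, m) ∈ x, and dep(m) ≥ 1, then y has a summand with depth greater than dep(m) and a test B′ such that B ⊆ B′ ⊆ B ∪ ρ(B).

*Proof.* Both lemmas go by induction on derivations (Appendix A). ∎

Taking ρ = ρ₀ gives a form that we use throughout.

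**Corollary 3.3 (Keeping).** If m·A ⇒ x, then x has a summand with depth at least dep(m) whose test contains A. If x·y ⇒ z, (A, m) ∈ x, and (B, l) ∈ y, then z has a summand with depth at least max(dep(m), dep(l)) whose test contains A ∪ B.

In this sense, a join of nonempty normal forms *keeps* each summand of either operand. The output of a starring judgment is always nonempty, by Lemma 3.1.

### 3.2 Lower bound

We first show that a loop whose branches have different tests must gain an extra star.

**Lemma 3.4 (Forced denesting).** Suppose w\* ⇒ w′. Let w have two summands of depth at least h ≥ 1, with tests B and C such that α₁ ∈ B and α₁ ∉ C. Then w′ has a summand of depth at least h + 2 whose test contains B.

*Proof.* By induction on the derivation. StarZero and StarOne do not apply, since B ≠ ∅. Tidy preserves the conclusion.

*(Expand)* Here w = A·x. We have A ⊆ C, so α₁ ∉ A. Follow both summands through the first premise, using Lemma 3.2(2) with ρ₁. This adds no α₁ to either test, and passing from A·t + u to t + u removes only members of A.

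So t + u has two summands of depth at least h. One has a test containing B ∖ A, and hence α₁. The other has a test without α₁. By the induction hypothesis (IH), y has a summand of depth at least h + 2 whose test contains B ∖ A. The join y·x keeps it, and the conclusion restores A.

*(Denest)* Here w = A·x + y. There are three cases.

- Both summands lie in y. Apply the IH to y\* ⇒ y′. The final join keeps the result.
- Both lie in A·x. Joining with the unit summand of y′ leaves their tests unchanged and does not lower their depths. So the IH applies to (A·x′)\* ⇒ z, and the final join keeps the result.
- One lies in y and the other in A·x. Call their tests D and E respectively. By Lemma 3.2(3), y′ has a summand of depth at least h + 1 whose test contains D. By Corollary 3.3, A·x′ has one of depth at least h + 1 whose test contains D ∪ E = B ∪ C. Lemma 3.2(3) raises the depth to at least h + 2 in z, and the final join keeps the result. ∎

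One extra star is enough to start the growth. Define functions on the positive integers by F₁(h) = h and, for i ≥ 2,

$$F_i(1)=1,\qquad F_i(2)=3,\qquad F_i(h+1)=F_{i-1}(F_i(h))+1\quad(h\ge 2).$$

By induction, each Fᵢ is increasing and Fᵢ(h) ≥ h. Call a summand *i-full* if its test contains α₁, …, αᵢ.

**Lemma 3.5 (Growth).** Let 1 ≤ i ≤ n and dep(m) ≥ 1.

1. If m·A ⇒ w and αᵢ ∈ A, then w has an i-full summand of depth at least Fᵢ(dep(m)).
2. If w\* ⇒ w′, (B, m) ∈ w, and αᵢ ∈ B, then w′ has an i-full summand of depth at least Fᵢ(dep(m)) + 1.

*Proof.* By simultaneous induction on derivations, for all i at once. Tidy preserves both conclusions. The premises of a join are subderivations, so we may use (1) inside a join. That is, joining a summand with action m to a summand whose test contains αᵢ gives an i-full summand of depth at least Fᵢ(dep(m)).

**Pushing a test through an action.** If i = 1 or dep(m) = 1, then Fᵢ(dep(m)) = dep(m), and Lemma 3.2(1) with ρ₀ suffices. So assume i ≥ 2 and dep(m) ≥ 2. The rules One, Unit, and Prim do not apply.

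*(Test)* If αᵢ is pushed in the first premise, apply the IH there; the join keeps the result. Otherwise the first premise yields a summand of depth at least dep(m), and we apply the IH inside the join.

*(Seq)* If the right factor has depth dep(m), apply the IH to the first premise; the join keeps the result. Otherwise the left factor has depth dep(m). By Corollary 3.3, the first premise yields a summand whose test contains αᵢ, and we apply the IH inside the join.

*(Par)* Apply the IH to the deeper operand.

*(Inv)* Here m = l\*. Let h = dep(l) ≥ 1, so that our goal is depth Fᵢ(h + 1).

Suppose some test of u contains αᵢ. Then the IH, inside the join l\*·u ⇒ x, already gives the required summand in x. The join x·y keeps it.

Otherwise, every summand of the first premise's output that contains αᵢ lies in A·t. By Lemma 3.2(1), one such summand has test ρᵢ₋₁(A). So A ⊆ ρᵢ₋₁(A), and therefore

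$$A \text{ contains none of } \alpha_1,\dots,\alpha_{i-1}. \tag{2}$$

We claim that y has an (i − 1)-full summand of depth at least Fᵢ(h + 1).

- If h = 1, apply Lemma 3.2(1) to the first premise with ρ₀ and with ρᵢ₋₁. Both resulting summands contain αᵢ, so they come from summands of t of depth at least 1. By (2), the first of these is (i − 1)-full. The second lacks α₁. Lemma 3.4 gives an (i − 1)-full summand of y with depth at least 3 = Fᵢ(2).
- If h ≥ 2, the IH on the first premise gives an i-full summand of depth at least Fᵢ(h). It comes from a summand of t, whose test contains αᵢ₋₁ by (2). Apply part (2) of the IH, for i − 1, to t\* ⇒ y. This gives an (i − 1)-full summand of depth at least Fᵢ₋₁(Fᵢ(h)) + 1 = Fᵢ(h + 1).

Since αᵢ ∈ A, the corresponding summand of A·y is i-full.

**Starring a normal form.** StarZero and StarOne do not apply, since B ≠ ∅.

*(Expand)* Suppose αᵢ ∈ A. The IH inside the first premise gives an i-full summand of depth at least Fᵢ(dep(m)). In t + u it has lost only members of A. Lemma 3.2(3) adds one to its depth, the join y·x keeps it, and the conclusion restores A.

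Suppose αᵢ ∉ A. By Corollary 3.3, t + u has a summand of depth at least dep(m) whose test contains αᵢ. Apply the IH to (t + u)\* ⇒ y; the join keeps the result.

*(Denest)* If (B, m) lies in y, apply the IH to y\* ⇒ y′. Otherwise, by Corollary 3.3, A·x′ has a summand of depth at least dep(m) whose test contains B, and we apply the IH to (A·x′)\* ⇒ z. Either way, the final join keeps the result. ∎

**Theorem 3.6 (Pushback is Ackermannian).** Let n ≥ 3. Every normal form derived for pₙ by the rules of §2, including Tidy, contains an action of star height greater than Ackₙ₋₂(n).

*Proof.* By Lemma 3.2(3), the normal form of π\* has a summand of depth at least 2. Each join with π keeps the largest depth. By Lemma 3.5, each join with αₙ raises it from h to at least Fₙ(h).

We have Fₙ(2) = 3. Since F₁(3) = 3 and Fᵢ(3) = Fᵢ₋₁(3) + 1, we also have Fₙ(3) = n + 2. So the final depth is at least Fₙ(n + 2).

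For h ≥ 2, the recurrence gives F₂(h) = h + 1 and F₃(h) = 2h − 1. We claim that

$$F_{k+2}(s+2)\ \ge\ \mathrm{Ack}_k(s)+2\qquad(k\ge1,\ s\ge0).$$

For k = 1 this reads 2s + 3 ≥ 2s + 2. For k + 1, use induction on s. Both sides are 3 when s = 0, and

$$F_{k+3}(s+3)>F_{k+2}(F_{k+3}(s+2))\ge F_{k+2}(\mathrm{Ack}_{k+1}(s)+2)\ge \mathrm{Ack}_{k+1}(s+1)+2 .$$

Taking k = n − 2 and s = n gives depth at least Ackₙ₋₂(n) + 2. ∎

The table in §1.2 lists lower bounds on Fₙ(n + 2) − 1. Its last two entries use $F_4(h)=3\cdot2^{h-2}$, which gives F₅(4) − 1 = 96 and $F_5(h+1)-1\ge 2^{F_5(h)-1}$ for h ≥ 2.

### 3.3 Upper bound

Derivations do exist, and the strategy of handling the largest test first is no worse than Ackermannian.

**Theorem 3.7 (Upper bound).** Let p be a negation-free term over k primitive tests. Suppose these tests are linearly ordered so that, for each action π of p, every member of WP(π, α) consists of tests at most α. Let N bound k, the size of p, and the size of each such WP(π, α). Then the rules of §2, without Tidy, derive a normal form for p of size at most Ack₃ₖ₊₄(N + c), where c is an absolute constant.

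*Proof.* By induction on the largest test being pushed (Appendix B). ∎

For negation-free Temporal NetKAT terms, any order extending the subformula order will do. Then k is at most the size of p, and N is at most exponential in it.

## 4 The cost of the problem

How much of this cost is necessary? The answer follows from known constructions, which we record for comparison. Terms in this section may contain negation.

**Theorem 4.1 (Optimal normal forms).** Consider Temporal NetKAT with the tracing semantics of [6].

1. Every term of size N has the same denotation as a normal form of size $2^{2^{O(N)}}$, or $2^{O(N)}$ with sharing.
2. Both bounds are optimal up to the constant in the exponent.
3. Equivalence is PSPACE-complete.

*Proof.* (1) A term has at most N primitive subformulas. Their truth values after an action are determined by that action and their values before it. Take the usual automaton for the term, with O(N) states and with tests on its silent transitions. Its product with the valuations of the subformulas is an automaton over actions with $O(N2^N)$ states.

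For each initial valuation ν, Kleene's algorithm gives an expression m_ν for the accepted words. Reading ν as a product of literals, Σ ν·m_ν is the required normal form. It has $2^{O(N)}$ distinct subterms, and unfolding them costs one more exponential.

(2) Let flipᵢ = (fᵢ = 0)·(fᵢ ← 1) + (fᵢ = 1)·(fᵢ ← 0), and consider

$$(\mathrm{flip}_1+\dots+\mathrm{flip}_n)^*\cdot(f_1=0)\cdots(f_n=0).$$

From the all-zero state, its action sequences form the interleaving of the n languages ((fᵢ ← 1)·(fᵢ ← 0))\*. Gruber and Holzer [7] prove that every regular expression for the interleaving of n languages (aᵢaᵢ′)\*, over 2n distinct letters, has size $2^{2^{\Omega(n)}}$. Any normal form yields such an expression: sum the actions whose tests hold in the all-zero state. Sharing saves at most one exponential.

(3) Guess an initial valuation of the subformulas of both terms. Check that some trace has this valuation by guessing the trace one state at a time. Then guess actions, storing only the current valuation and the sets of reachable states of the two automata, until exactly one automaton accepts. This finds any inequivalence in nondeterministic polynomial space, so Savitch's theorem gives membership. Hardness is inherited from regular expression equivalence [13]. ∎

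For n = 3, the loop in (2) is the NetKAT form of the benchmark on which the implementation of [6] times out.

## 5 Merging semantics

The running example of [6] is IncNat. Its states map variables to natural numbers. Its tests are x > n, and its actions are increments and assignments x := n.

We give it NetKAT's semantics [1], in which only the action dup records a state. A term denotes a set of triples (σ, h, σ′), where h is a sequence of states.

- A test that holds in σ gives (σ, ε, σ).
- An increment or assignment taking σ to σ′ gives (σ, ε, σ′).
- The action dup gives (σ, σ, σ).

Sums are unions, products compose triples and concatenate their histories, and star is iteration.

**Theorem 5.1 (Merging).** Fix a finite set of variables, and a subset of them that may be assigned. Equivalence of IncNat terms with dup is decidable if and only if there is at most one variable or no variable may be assigned. In the remaining cases, the valid equations are not recursively enumerable, even for terms without tests.

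So in those cases there is no sound, complete, and effective proof system. The idea is that a term that resets x constrains its new value, while a term that does not reset x constrains its increase. Comparing the two recovers its old value.

*Proof.* **Undecidability.** Let x and y be distinct variables, with x assignable. Write X and Y for their increments. Take a deterministic two-counter machine started with both counters at zero. The machines that do not halt are not recursively enumerable [11].

Give each location ℓ its own prime P_ℓ > 3, and choose a prime J larger than every 3P_ℓ. A *code* of the configuration (ℓ, c₁, c₂) is any number $P_\ell\,2^{c_1}3^{c_2}J^e$. Let M = 6∏P_ℓ. Every code is Ms + j for unique s ≥ 0 and 1 ≤ j ≤ M. The residue j determines the location and which counters are zero. Let R be the set of residues of codes of non-halting configurations.

For j ∈ R, a machine step from ℓ to ℓ′ multiplies the code by rⱼ = Jγ·P_ℓ′/P_ℓ, where γ ∈ {1, 2, 3, 1/2, 1/3}. We have rⱼ ≥ 1, and its denominator divides both M and j. So the step sends Ms + j to uⱼs + vⱼ, for the integers uⱼ = rⱼM ≥ M and vⱼ = rⱼj ≥ j. Define

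$$\begin{aligned}
\mathit{step}&=\sum_{j\in R}X^{v_j-j}\,Y^j\,(X^{u_j-M}\,Y^M)^*,\\
\mathit{wrong}&=\sum_{j\in R}(x:=0)\,Y^j\Big(X^{v_j+1}X^*(X^{u_j}Y^M)^*+(1+X)^{v_j-1}\big((1+X)^{u_j}Y^M\big)^*\Big).
\end{aligned}$$

Both terms relate a state (x, y) to a state (x′, y′) only if y′ − y = Ms + j for some s ≥ 0 and j ∈ R. Given this,

- *step* relates them exactly when x′ − x = (uⱼs + vⱼ) − (Ms + j);
- *wrong* relates them exactly when x′ ≠ uⱼs + vⱼ.

So the pair belongs to *step* but not to *wrong* exactly when x = Ms + j and x′ = uⱼs + vⱼ.

Let I and H be the primes of the initial and halting locations, and put

$$\begin{aligned}
\mathit{any}&=(x:=0)\,X^*\,Y^*\,\mathsf{dup},\\
\mathit{running}&=(x:=0)\,(X+\dots+X^{H-1})\,(X^H)^*\,Y^*\,\mathsf{dup},\\
p&=(x:=0)\,X^I\,\mathsf{dup}\,(\mathit{step}\cdot\mathsf{dup})^*,\\
q&=\mathit{any}^*\cdot\mathit{running}+\mathit{any}\cdot\mathit{any}^*\cdot\mathit{wrong}\cdot\mathsf{dup}\cdot\mathit{any}^*.
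\end{aligned}$$

The term *any* allows every change that does not decrease y, and p never decreases y. So a triple of p belongs to q exactly when its last recorded x is not divisible by H, or two consecutive recorded states are related by *wrong*.

A triple of p outside q therefore records a correct run of the machine that ends in the halting location. Conversely, a halting run gives such a triple. Hence p + q and q are equivalent exactly when the machine does not halt.

**Decidability.** A dup-free term has a normal form Σ aᵢ·mᵢ. To see this, use the construction of Theorem 4.1(1), with valuations replaced by values capped just above the largest tested constant.

Within each mᵢ, guess the last assignment to each variable, if there is one, and count only the increments after it. By Parikh's theorem, the term's relation is an effectively given finite union of sets of the following kind. Each is a test on the old state, together with a semilinear condition on the new values of the assigned variables and the increases of the others.

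Any term is a finite automaton whose transitions are dup-free terms separated by dups. By the subset construction, two terms differ exactly when some sequence of states follows an accepting path in a computable finite graph. The edges of this graph carry Boolean combinations of the conditions above.

With one variable, each edge condition is a finite disjunction of constraints "x ∈ S, x′ ∈ S′, and x′ − x ∈ S″", for semilinear sets of integers S, S′, S″. A one-counter automaton can enforce these, and its emptiness is decidable.

Without assignments, only nondecreasing sequences of states matter. An edge condition then depends only on the increases and the capped values. The capped values form a finite graph, whose edges can be computed in Presburger arithmetic. ∎

## 6 Related work

Pushback originates in the completeness proof for Temporal NetKAT by Beckett, Greenberg, and Walker [2]. Greenberg, Beckett, and Campbell [6] made it an explicit relation, and theirs is the system we analyze. They identify denesting as the expensive rule. Our proof needs denesting only to add a single star; the growth comes from repeated pushing in Inv. We know of no earlier non-elementary lower bound for the procedure.

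The situation resembles Petri net coverability. The Karp–Miller construction [9] is not primitive recursive, although the problem needs only exponential space [12].

The ingredients of §4 are not new. Cohen, Kozen, and Smith [3] show that KAT is PSPACE-complete. Tracking the truth values of past-time subformulas is standard [10], and [6] mentions an automata-based procedure for KMT. Doubly exponential lower bounds for interleaving are due to Gelade [5] and to Gruber and Holzer [7].

Merging actions often causes undecidability through partial commutation. Xu et al. [14] show that non-transitive commutativity conditions make Kleene algebra undecidable. That source of hardness is absent from IncNat, where an assignment erases the earlier increments of its variable and dup-free terms denote Presburger relations. StacKAT [8] is decidable with one stack but not with two; IncNat has no operation that pops or decrements. The arithmetic encoding in §5 follows Minsky [11] and Conway [4].

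## 7 Conclusion

On Temporal NetKAT, pushback has Ackermannian worst-case cost under every strategy. Automata give optimal normal forms and a polynomial-space decision procedure, so the gain from switching is not bounded by any primitive recursive function. Tracing, however, cannot in general be replaced by NetKAT's semantics, since two increasing variables and one reset already make equivalence undecidable. We leave open whether some small set of height-reducing rewrites would make pushback elementary.

## A Tracking proofs

Tidy preserves every conclusion below, so we omit its case.

**Proof of Lemma 3.1.** By simultaneous induction on derivations. By the IH on the premises of a join, joining nullable summands with tests A and B gives a nullable summand with test A ∪ B.

*(One, Unit, StarZero, StarOne, Expand)* The summand is visible in the conclusion.

*(Prim)* The action π is not nullable.

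*(Test, Seq)* Apply the IH to the first premise, and then the observation on joins. In Seq, both factors are nullable.

*(Par)* Apply the IH to a nullable operand.

*(Inv)* By the IH, y has a unit summand. It has test A in A·y.

*(Denest)* Join the unit summands of y′ and z. ∎

**Proof of Lemma 3.2.** By simultaneous induction on derivations.

**Joining.** Consider a premise m·B ⇒ w for the given pair. If dep(m) ≥ 1, apply (1) to it. If m is nullable, apply Lemma 3.1. In both cases, take the corresponding summand of A·w·l.

**Pushing.** Unit does not apply, since dep(m) ≥ 1.

*(One, Prim)* We have ρ(∅) = ∅ and ρ(α) ∈ WP(π, α).

*(Test)* By (1) and then (2), we obtain the test ρ(A) ∪ ρ(B) = ρ(A ∪ B), with no loss of depth.

*(Seq)* If both factors have positive depth, (1) and (2) give the test ρ(ρ(A)) = ρ(A), with at least the larger of the two depths. Otherwise one factor has depth 0 and is nullable. It leaves the test unchanged, by Lemma 3.1 or the second half of (2), while the other factor applies ρ and supplies the depth.

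*(Par)* Apply (1) to the deeper operand.

*(Inv)* By (1), the first premise yields a summand with test ρ(A) and depth at least dep(l) ≥ 1.

If this summand lies in u, then (2) gives a summand of x with test ρ(ρ(A)) = ρ(A) and depth at least dep(l\*). Joining it with the unit summand of y preserves its test and does not lower its depth.

Otherwise it comes from a summand of t with a test T such that A ∪ T = ρ(A). By (3), y has a summand of depth at least dep(l\*) with a test T′ such that T ⊆ T′ ⊆ T ∪ ρ(T) ⊆ ρ(A). In A·y, its test is A ∪ T′ = ρ(A).

**Starring.** Let Z = B ∪ ρ(B), so that ρ(Z) ⊆ Z. StarZero does not apply.

*(StarOne)* Here B = ∅, and the star adds one to the depth.

*(Expand)* Write B = A ∪ B₀ with (B₀, m) ∈ x. By (2), the first premise yields a summand with test B₀ ∪ ρ(A) and depth at least dep(m). So t + u has a summand of at least that depth whose test lies between B ∖ A and Z.

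By (3), y has a summand of depth greater than dep(m) whose test lies between the same bounds. Joining it with (B₀, m) adds only ρ(B₀) ⊆ Z. The conclusion then adds A.

*(Denest)* If (B, m) lies in y, apply (3) to y\* ⇒ y′ and join the result with the unit summand of z.

Otherwise (B, m) lies in A·x. Joining with the unit summand of y′ gives a summand of A·x′ with test B and depth at least dep(m). Apply (3) to obtain the required summand in z. By the second half of (2), joining the unit summand of y′ to it preserves its test and does not lower its depth. ∎

## B Upper bound proof

**Proof of Theorem 3.7.** Number the tests 1, …, k in order. The *rank* of a judgment is the largest test it pushes or stars, or 0 if there is none. In a join, only the right operand counts. Apart from tests copied from a left operand, an output contains no test above the rank.

We show by induction on j that, for s ≥ N + c, every input of rank at most j and size at most s has a derivable output of size at most Ack₃ⱼ₊₂(s). At rank 0, the rules One, Join, StarZero, and StarOne give outputs of polynomial size. This is at most 2ˢ when c is large.

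Let α be the j-th test, and let G = Ack₃ⱼ₋₁ be the bound for smaller ranks. Since G(s) ≥ 2ˢ, one more application of G absorbs the polynomial cost of assembling a rule's conclusion.

*Pushing α alone.* We derive m·{α} by recursion on m. The cases 1 and π are immediate, and Par takes a union.

In Seq, the first premise pushes α through the right factor. Each resulting test must then go through the left factor. If that test contains α, use Test to push α first; pushing the remaining tests has smaller rank. If it does not contain α, the whole push has smaller rank.

In Inv, choose t and u free of α. The last three premises then have smaller rank.

Thus α is only ever pushed through subterms of m. Each constructor of m costs at most e applications of G, for an absolute constant e. Since s ≤ Gˢ(1), the output has size at most

$$G^{es}(s)\le \mathrm{Ack}_{3j}((e+1)s).$$

*Other pushes and joins.* Push α first where it occurs, and then the remaining tests at smaller rank.

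*Stars.* Write the input as {α}·x + y, with x and y free of α. Apply Denest if y ≠ 0, and then Expand, choosing t and u free of α. Only two joins have rank j: the first premise of Expand and the last premise of Denest. All remaining premises have smaller rank.

In every case, the output size is bounded by e′ applications of Ack₃ⱼ to s, for an absolute constant e′. This is at most Ack₃ⱼ₊₁(s + e′). When c is large, $\mathrm{Ack}_{3j+2}(s-1)\ge 2^{s-1}\ge s+e'$, so the size is at most Ack₃ⱼ₊₂(s). This completes the induction.

Finally, normalizing p nests at most N unions, joins, and stars. With s = N + c, the result has size at most

$$\mathrm{Ack}_{3k+2}^{\,2N}(s)\le \mathrm{Ack}_{3k+3}(3s)\le \mathrm{Ack}_{3k+4}(s). \qquad ∎$$
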